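# A Unimodal and Rate-Optimal Estimator of a Structural Break Point in Linear Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs an estimator of a one-time break date that compares the least-squares objective with date-specific boundaries. For a mean shift with Gaussian errors of known variance, its probability mass function rises strictly up to the true date and falls strictly after it, for every sample size, date and nonzero magnitude. Baek (2018) reported unimodality for weighted least squares on the basis of simulations; we show that it fails in general for the weights recommended there. In regressions with a partial break and dependent data, the new estimator attains the rate of Baek's main theorem under weaker assumptions, without trimming, and for dates that may approach the ends of the sample. Its signal condition is necessary, including the constant, for any estimator with a mode at the true date. Under small breaks, unimodality extends asymptotically to regressions. Under large breaks, the estimator has the least-squares limit distribution.

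## 1 Introduction

Many parameter shifts that matter in macroeconomics and finance are of the same order as sampling error (Elliott and Müller 2007), and they are hard to date. The least-squares (LS) estimator studied by Hinkley (1970) and Bai (1997) misses a large break $\delta_T$ by $O_p(\|\delta_T\|^{-2})$ observations. For a small break, its distribution has spurious modes at both ends of the sample (Jiang, Wang and Yu 2018).

Baek (2018) addresses this problem by weighting the LS objective. The main theorem of that paper, Theorem 1, shows that weighting preserves the rate. It assumes a break fraction bounded away from zero and one, $T^{1/2-\gamma}\|\delta_T\|\to\infty$ for some $\gamma>0$, and a matrix inequality linking the weights to the regressors. The property that motivates the method, a single mode at the true date, is supported only by simulation.

Related work concerns rates and limit laws. Weighted cumulative sum estimators are analyzed by Antoch, Hušková and Veraverbeke (1995), Ferger (2005), and Horváth and Rice (2024). In that literature, $T\|\delta_T\|^2\to\infty$ already suffices for an interior break. Tayanagi and Kurozumi (2023) apply Baek's estimator to two breaks, and Casini and Perron (2020) replace optimization by integration. For a mean shift in independent sub-Gaussian data, Verzelen et al. (2023) attain the minimax rate by penalized LS, at an iterated-logarithmic cost near the ends. To our knowledge, no consistent estimator has been proved to have a finite sample distribution that is unimodal at the true date for all breaks.

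This paper provides such an estimator, and with it improves on Baek's theorem in three ways.

1. The rate is accompanied by a proof of unimodality. This is exact in the Gaussian mean model (Theorem 1) and asymptotic in regressions (Theorem 4).
2. The rate holds without the matrix inequality, the polynomial margin, or the restriction to interior dates (Theorem 2). The remaining signal condition cannot be weakened by any estimator with a mode at the true date (Theorem 3).
3. The LS limit law for large breaks, which weighting distorts, is preserved (Theorem 5).

The construction borrows two ideas. Boundaries that spread false rejections evenly over a domain appear in Anatolyev and Kosenok (2018) and Liebl and Reimherr (2023). Our way of dividing probability among dates is a continuous version of the simultaneous eating rule of Bogomolnaia and Moulin (2001). The proofs use total positivity (Karlin 1968) and a local random walk approximation of the kind developed in Siegmund (1985).

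Section 2 defines the estimator for a mean shift. Section 3 treats regressions, Section 4 gives the distribution theory, and Section 5 concludes. Appendix A analyzes the boundaries and Appendix B proves the theorems.

## 2 The Break Point Estimator

Consider observations in $\mathbb R^q$,
$$y_t=\mu+\delta\mathbf 1\{t>k_0\}+\varepsilon_t,\qquad \varepsilon_t\overset{i.i.d.}{\sim}N(0,\sigma^2I_q),\qquad t=1,\dots,T,\tag{1}$$
with $\sigma$ known and $T\ge3$. The candidate dates are $k=1,\dots,n$, where $n=T-1$. Put
$$v_k=\frac{k(T-k)}T,\qquad \ell_k=\log\frac T{v_k},\qquad S_k=\frac1\sigma\sum_{t>k}(y_t-\bar y),\qquad R_k=\frac{\|S_k\|}{\sqrt{v_k}}.$$
The LS estimator maximizes $R_k$. Let $P_0$ denote the law when $\delta=0$. Under $P_0$, each $R_k$ has the $\chi_q$ density $f$, with survival function $\bar F$. For $b\in(0,\infty)^n$, define
$$h_k(b)=P_0(R_i\le b_i\text{ for all }i\ne k\mid R_k=b_k).$$

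Let boundaries $b_1(u),\dots,b_n(u)$ descend from infinity as $u$ runs from 0 to 1, and select the date whose statistic is reached first. Weighted LS is the case in which the boundaries are proportional to one another. Under $P_0$, date $k$ is selected at time $u$ with density $-b_k'(u)f(b_k(u))h_k(b(u))$. We require this density to equal $1/n$ at every date:
$$-n\,b_k'(u)f(b_k(u))h_k(b(u))=1,\qquad \lim_{u\downarrow0}\frac{n\bar F(b_k(u))}{u}=1.\tag{2}$$
Let $u_k(r)=\inf\{u\in(0,1):b_k(u)\le r\}$, with $\inf\emptyset=1$. The estimator is
$$\hat k=\operatorname*{arg\,min}_{1\le k\le n}u_k(R_k),\qquad \hat\rho=\hat k/T,\tag{3}$$
with ties going to the earliest date. Write $\hat u$ for the minimum value.

**Lemma 1.** *System (2) has a unique continuously differentiable solution on $(0,1)$, and $u/n\le\bar F(b_k(u))\le u$. Under $P_0$, the pair $(\hat k,\hat u)$ is uniform on $\{1,\dots,n\}\times(0,1)$.*

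The boundaries depend only on $(T,q)$, so there is no weight function or trimming fraction to choose.

**Theorem 1.** *In model (1), for every $T$, $k_0$, $\mu$ and $\delta\ne0$,*
$$P(\hat k=1)<\dots<P(\hat k=k_0)>\dots>P(\hat k=T-1).$$

For $q=1$, Baek's estimator $\hat k_\gamma$ maximizes $(v_k/T)^\gamma R_k$, and $\gamma=1/2$ is the recommended choice. It does not have this property, even in large samples.

**Proposition 1.** *Fix $\gamma\in(0,1/2]$ and $d\neq0$. Take $q=1$, $\delta=d/\sqrt T$ and $k_0=[\rho_0T]$ in (1). For every sufficiently small $\rho_0>0$ and all large $T$, the distribution of $\hat k_\gamma$ is not unimodal about $k_0$.*

To use (3) outside the Gaussian model, we need to know the shape of the boundaries. Let $B$ be a standard Brownian motion and set $H(a)=P(B_j\le aj\text{ for }j=1,2,\dots)$.

**Lemma 2.** *As $u\downarrow0$, uniformly in $T$, $j$ and $k$,*
$$n\bar F(b_k(u))\,H\!\left(\frac{b_k(u)}{2\sqrt{v_k}}\right)^2=u(1+o(1)),\tag{4}$$
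$$b_k(u)^2=2\ell_k+2\log(1/u)+O(\log b_k(u)),\tag{5}$$
$$|b_k(u)^2-b_j(u)^2|\le3|\ell_k-\ell_j|+o(1).\tag{6}$$

By (5), under a strong signal the estimator resembles the maximizer of $R_k^2+2\log\{\rho(1-\rho)\}$, where $\rho=k/T$. The correction is additive, which explains why it leaves the large-break limit law unchanged.

## 3 Partial Break in a Multiple Regression

Now let
$$y_t=x_t'\beta+z_t'\delta_T\mathbf 1\{t>k_0\}+\varepsilon_t,\qquad z_t=\Gamma'x_t,\tag{7}$$
where $\Gamma$ is a fixed $p\times q$ matrix of rank $q$. The data may form a triangular array, and $k_0\in\{1,\dots,n\}$ may depend on $T$ in any way.

Let $Y$, $X$ and $Z_k$ have rows $y_t$, $x_t'$ and $z_t'\mathbf 1\{t>k\}$, and write $Z_0=Z_{k_0}$. Let $M$ be the residual projection of $X$, and let $\Pi_k$ project onto the columns of $MZ_k$. The LS objective is $V_T(k)=\|\Pi_kY\|$. We define $\hat k$ by (3), with the same boundaries as before and
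$$R_k=V_T(k)/\hat\sigma.$$
Here $\hat\sigma$ is any positive statistic with $\hat\sigma+1/\hat\sigma=O_p(1)$. The strength of the break is $\mathcal E_T=\|MZ_0\delta_T\|$, which equals $|\delta_T|\sqrt{v_{k_0}}$ for a mean shift.

**Assumption 1.** For every $\epsilon>0$ there are $0<c<C<\infty$ and $j_0$ such that, for large $T$, the following holds with probability at least $1-\epsilon$. For every block $I$ of the form $(0,k]$, $(k,T]$, $(k,k_0]$ or $(k_0,k]$, the eigenvalues of $|I|^{-1}\sum_{t\in I}x_tx_t'$ are at most $C$, and are at least $c$ if $|I|\ge j_0$.

**Assumption 2.** For some $\nu>2$ and $K<\infty$, $E\varepsilon_t^2\le K$ and $E\|\sum_{t=i+1}^{i+j}x_t\varepsilon_t\|^\nu\le Kj^{\nu/2}$ for all indices.

Assumption 1 is Baek's Assumption 1(iii). Assumption 2 follows from either set of error conditions in that paper. For mixingale errors, a martingale decomposition and Burkholder's inequality give $E(\sum a_t\varepsilon_t)^4\le C(\sum a_t^2)^2$ for constants $a_t$, and conditioning on the regressors gives $\nu=4$. Under Baek's weak exogeneity condition, $x_t\varepsilon_t$ is a martingale difference with bounded moments of order above two, so Burkholder's inequality applies directly.

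**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $\delta_T\neq0$ be bounded.*

*(a) If*
$$\mathcal E_T/\hat\sigma-\sqrt{2\ell_{k_0}}\overset{p}{\longrightarrow}\infty,\tag{8}$$
*then $\hat k=k_0+O_p(\|\delta_T\|^{-2})$.*

*(b) If $k_0/T$ is bounded away from zero and one, the same conclusion holds with no further condition on $\delta_T$. In particular, $\hat\rho$ is then consistent whenever $T\|\delta_T\|^2\to\infty$.*

Near the ends of the sample, (8) is stronger than the condition of Verzelen et al. (2023), which involves $\log\ell_{k_0}$ in place of $\ell_{k_0}$. The next theorem shows that this is exactly the price of placing the mode at the true date.

**Theorem 3.** *In model (1) with $q=1$, let $\tilde k$ be any estimator, possibly randomized, that has $k_0$ as a mode for all $\mu$, $k_0$ and $\delta\ne0$. Let $\delta_T$ be bounded with $T\delta_T^2\to\infty$. If $\tilde k=k_0+O_p(\delta_T^{-2})$, then (8) holds with $\hat\sigma=\sigma$.*

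In this model, therefore, $\hat k$ attains the rate along every bounded sequence of breaks on which some estimator of this class attains it.

## 4 In-fill Asymptotic Distribution

With sampling interval $1/T$, the in-fill framework of Jiang, Wang and Yu (2018) and Baek (2018) distinguishes breaks of order $T^{-1/2}$ from larger ones.

### 4.1 Small breaks

**Assumption 3.** Uniformly in $s\in[0,1]$, $T^{-1}\sum_{t\le sT}x_tx_t'\overset p\to s\Sigma_x$, where $\Sigma_x$ is positive definite. The process $T^{-1/2}\sum_{t\le sT}z_t\varepsilon_t$ converges weakly to a Brownian motion with covariance $\sigma^2\Sigma_z$, where $\Sigma_z=\Gamma'\Sigma_x\Gamma$. Finally, $\hat\sigma\overset p\to\sigma>0$.

The form of the covariance is no restriction when $q=1$. For $q>1$, it holds under homoskedastic martingale difference errors.

**Theorem 4.** *Let Assumptions 1–3 hold, with $k_0/T\to\rho_0\in(0,1)$ and $\sqrt T\delta_T\to d$. Let $\hat k^*$ be the estimator in model (1) with date $k_0$ and magnitude $\Sigma_z^{1/2}d/\sqrt T$. Then*
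$$\max_j|P(\hat k\le j)-P(\hat k^*\le j)|\to0.$$
*Every subsequential limit law of $\hat\rho$ has a density on $[0,1]$ that is nondecreasing on $(0,\rho_0)$ and nonincreasing on $(\rho_0,1)$.*

### 4.2 Large breaks

**Theorem 5.** *Under the conditions of Theorem 2(a), for every fixed $C$,*
$$V_T(\hat k)^2\ge\max_{|k-k_0|\le C\|\delta_T\|^{-2}}V_T(k)^2-o_p(1).$$
*Suppose also that $s\mapsto V_T(k_0+[s\|\delta_T\|^{-2}])^2-V_T(k_0)^2$ converges weakly, uniformly on compact sets, to a continuous process $\mathbb G$ with an almost surely unique maximizer. Then $\|\delta_T\|^2(\hat k-k_0)\overset d\to\arg\max\mathbb G$.*

The additional hypothesis is the convergence from which Bai (1997) derives the LS limit law for shrinking breaks. For a shrinking scalar break in (1), it gives
$$\sigma^{-2}\delta_T^2(\hat k-k_0)\overset d\to\operatorname*{arg\,max}_s\{W(s)-|s|/2\},$$
where $W$ is a two-sided Brownian motion. With Baek's recommended weight, the slope $1/2$ becomes $1-\rho_0$ on the left and $\rho_0$ on the right (Baek 2018, Theorem 4). That law spreads without bound as $\rho_0$ approaches either end, whereas ours does not depend on $\rho_0$.

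## 5 Conclusion

Making all dates equally likely in the absence of a break, by the rule (2), makes the true date the only mode in the presence of one. The resulting estimator keeps the rate and the large-break limit law of LS, under the weakest signal condition compatible with this property. Exact unimodality is proved for Gaussian mean shifts with known variance; with an estimated variance or general regressors, the statement is asymptotic. We make no claim about finite sample mean squared error. Exact results for unknown variance and an extension to several breaks remain open.

## Appendix A

Except in Lemma A.2, we work under $P_0$ in model (1). Positive constants $c,C$ may change from line to line, and $\Phi,\varphi$ are the standard normal distribution function and density. We use Harris's inequality: decreasing events of independent random variables are positively correlated.

Put
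$$\tau_{jk}=\left|\log\frac{k(T-j)}{j(T-k)}\right|\ \ge\ |\ell_j-\ell_k|.$$
The vectors $U_k=S_k/\sqrt{v_k}$ form a Gaussian Markov chain with $\operatorname{Cov}(U_j,U_k)=e^{-\tau_{jk}/2}I_q$. Let $\Lambda(s)=Ee^{s\Theta_1}$, with $\Theta$ uniform on the unit sphere of $\mathbb R^q$. Integrating out directions shows that $(R_1,\dots,R_n)$ has a density of the form
$$\prod_{k\le n}\psi_k(r_k)\prod_{k<n}\Lambda(\lambda_kr_kr_{k+1}),\qquad\lambda_k>0.\tag{A.1}$$
Thus $R$ is a Markov chain in both directions.

The function $\Lambda(s)$ is a power series in $s^2$ with positive coefficients. Hence it is strictly increasing on $(0,\infty)$, and $x\mapsto\log\Lambda(e^x)$ is strictly convex. For $r'>r$, the ratio $\Lambda(\lambda r'y)/\Lambda(\lambda ry)$ is therefore strictly increasing in $y$. This monotone likelihood ratio gives the following property.

**(M)** If $\phi$ is bounded and strictly increasing, so is $r\mapsto E[\phi(R_{k\pm1})\mid R_k=r]$.

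Conditioning on a box $\{R_i\le b_i\text{ for all }i\}$ changes only the factors $\psi_k$ in (A.1). It therefore preserves both the Markov property and (M).

Write $\mathcal A_k[b](u)$ for the left side of the differential equation in (2).

**Lemma A.1.** *Let $b$ solve (2), and let $\bar b$ be positive and continuously differentiable on $(0,u_1]$. Suppose that, for all $k$, $\mathcal A_k[\bar b]>1$ on $(0,u_1]$ and $\bar b_k<b_k$ near zero. Then $\bar b_k<b_k$ on $(0,u_1]$. The statement also holds with all three inequalities reversed.*

*Proof.* At a first point of contact, $\bar b_k=b_k$ for some $k$ and $\bar b_i\le b_i$ for all $i$. Then $h_k(\bar b)\le h_k(b)$, so $(b_k-\bar b_k)'>0$. This is impossible at the first zero of a positive function. The reverse case is identical. ∎

**Proof of Lemma 1.** Fix $T$. In terms of $\pi_k=\bar F(b_k)$, the system is $\pi_k'=1/(nh_k)$, where $h_k$ is positive and continuous on $(0,1)^n$.

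On the cube $\pi\in[u/n,2u/n]^n$, we have $b_k\to\infty$ and $b_i/b_k\to1$ uniformly as $u\downarrow0$. Given $R_k=b_k$, we have $R_i\le e^{-\tau_{ik}/2}b_k+O_p(1)$. Hence $h_k\to1$ uniformly on the cube.

Evaluate $1/(nh_k)$ at the projection of $\pi$ onto this cube, and give it the value $1/n$ at $u=0$. For small $u$, this vector field is continuous with components in $[1/n,2/n]$. Peano's theorem gives a solution starting at zero. That solution stays in the cube, so it solves (2) near zero.

Along any solution, $P_0(R_i<b_i(u)\text{ for all }i)$ tends to one at zero and has derivative $-\sum_k\pi_k'h_k=-1$. It therefore equals $1-u$, so $\pi_k\le u$. Also $\pi_k\ge u/n$, because $h_k\le1$. These bounds let the solution continue to all of $(0,1)$.

If $\bar b$ is another solution, Lemma A.1 gives $\bar b_k(\theta u)<b_k(u)$ for $\theta>1$ and $u<1/\theta$. Letting $\theta\downarrow1$ and exchanging the two solutions proves uniqueness. Finally, $P_0(\hat k=k,\hat u\in du)=\pi_k'h_k\,du=du/n$. ∎

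**Lemma A.2.** *Suppose that random vectors $\xi_t$ satisfy $E\|\sum_{t=i+1}^{i+j}\xi_t\|^\nu\le Kj^{\nu/2}$ for all $i,j$, with $\nu>2$. Let $\kappa\in(1/\nu,1/2)$. For all $J,x>0$,*
$$P\left(\sup_j\frac{\|\xi_1+\dots+\xi_j\|}{\sqrt j\,(1+|\log(j/J)|)^\kappa}>x\right)\le Cx^{-\nu},$$
*where $C$ depends only on $K,\nu,\kappa$ and the dimension.*

*Proof.* Since $\nu/2>1$, the hypothesis implies $E\max_{j\le m}\|\xi_1+\dots+\xi_j\|^\nu\le Cm^{\nu/2}$ (Móricz 1976). The range $e^iJ\le j<e^{i+1}J$ thus contributes at most $Cx^{-\nu}(1+|i|)^{-\kappa\nu}$. Sum over $i\in\mathbb Z$. ∎

**Proof of Lemma 2.** We construct explicit boundaries, show that they nearly solve (2), and apply Lemma A.1. All estimates are uniform in $T$ and $k$ unless stated otherwise.

*Step 1: explicit boundaries.* The Sparre Andersen–Spitzer formula (Feller 1971, XII.7) gives
$$H(a)=\exp\Big\{-\sum_{j\ge1}\Phi(-a\sqrt j)/j\Big\}.$$
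Thus $aH'(a)/H(a)=\sum_ja\varphi(a\sqrt j)/\sqrt j$. Comparing this sum with the integrals over $(1,\infty)$ and $(0,\infty)$ yields
$$2\Phi(-a)\le aH'(a)/H(a)\le1.\tag{A.2}$$
In particular, $H(a)\asymp\min(1,a)$, and $H(a')/H(a)\to1$ uniformly as $a'/a\to1$.

Let $G_k(r)=n\bar F(r)H(r/(2\sqrt{v_k}))^2$. For large $r$, we have $\bar F(r)\asymp r^{q-2}e^{-r^2/2}$ and $f(r)/\bar F(r)\sim r$. The factor $H^2$ lies between $c/v_k$ and $Cr^2/v_k$. Together with (A.2), this gives, for $r\ge r_0(q)$,
$$\log G_k(r)=\ell_k-\frac{r^2}2+O(\log r),\qquad -(\log G_k)'(r)=\frac{f(r)}{\bar F(r)}+O(1/r)\ge\frac{2r}3.\tag{A.3}$$
Also $|\log G_k(r)-\log G_j(r)|\le|\ell_k-\ell_j|$ by (A.2). Hence, for $r,r'\ge r_0$,
$$|r^2-r'^2|\le3|\ell_k-\ell_j|+3\left|\log\{G_k(r)/G_j(r')\}\right|.\tag{A.4}$$
Since $G_k(r_0)\ge c$, the equation $G_k(\tilde b_k(u))=u$ defines $\tilde b_k(u)\ge r_0$ for all small $u$. For such $u$,
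$$\tilde b_k^2\ge\ell_k+\log(1/u),\qquad|\tilde b_k^2-\tilde b_j^2|\le3\tau_{jk}.\tag{A.5}$$

Fix $k$ and abbreviate
$$b=\tilde b_k(u),\quad v=v_k,\quad w=b\sqrt v,\quad a=\frac{w}{2v},\quad m=[v/b],\quad\eta=b^{-1/2}.$$
We claim that
$$h_k(\tilde b(u))=(1+o(1))H(a)^2.\tag{A.6}$$
By the Markov property and time reversal, it suffices to show that the conditional probability of $\{R_i\le\tilde b_i\text{ for }i<k\}$ is $(1+o(1))H(a)$. By rotation invariance, we may condition on $S_k=we_1$, where $e_1$ is the first unit vector. Split the event into $A_1$, which concerns $k-m\le i<k$, and $A_2$, which concerns $i<k-m$.

*Step 2: nearby dates.* Conditionally, $S_{k-j}=\mathbf X_j$, where $\mathbf X$ is a Brownian bridge from $we_1$ to $0$ on $[0,k]$. Let $\Delta_s=\|\mathbf X_s\|-w(1-s/k)$. For $j\le m$, both $j/k$ and $j/(T-k)$ are at most $j/v\le1/b$. By (A.5),
$$\tilde b_{k-j}\sqrt{v_{k-j}}=w\Big(1+O\Big(\frac j{vb^2}\Big)\Big)\sqrt{\Big(1-\frac jk\Big)\Big(1+\frac j{T-k}\Big)}=w\Big(1-\frac jk\Big)+aj(1+O(1/b)).$$
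For small $u$, the event $A_1$ therefore lies between the two events $\{\Delta_j\le(1\pm\eta)aj,\ j=1,\dots,m\}$.

For the upper bound, put $a'=(1+\eta)a$. The process $\Delta$ dominates the centered first coordinate of $\mathbf X$. On $[0,m]$, the law of that coordinate has density at most $(1-m/k)^{-1/2}=1+o(1)$ with respect to Wiener measure. Harris's inequality and time inversion give
$$H(a')\ge P(B_j\le a'j,\ j\le m)\,\{1-2\Phi(-a'\sqrt{m+1})\}.$$
Since $a^2(m+1)\ge b/4$, we obtain $P(A_1)\le(1+o(1))H(a)$.

For the lower bound, Itô's formula gives a Brownian motion $B$ such that, while $\mathbf X\ne0$,
$$d\Delta_s=dB_s+\left\{\frac{q-1}{2\|\mathbf X_s\|}-\frac{\Delta_s}{k-s}\right\}ds.$$
If $s\le m$ and $\Delta_s\ge-\eta w$, then $\|\mathbf X_s\|\ge w/2$, and the drift is at most
$$\frac{q-1}w+\frac{2\eta w}v=\frac{2a(q-1)}{b^2}+4\eta a\le5\eta a.$$
Consider the events
$$E_1=\{B_j\le(1-6\eta)aj,\ j=1,\dots,m\},\qquad E_2=\{B_{s'}-B_s\le\eta w,\ 0\le s\le s'\le m\}.$$
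Suppose both occur. If $\Delta>-\eta w$ throughout $[0,j]$, then $\Delta_j\le(1-\eta)aj$. Otherwise, either $\Delta_j\le-\eta w$, or integration from the last visit to $-\eta w$ gives $\Delta_j\le5\eta aj$. In every case $A_1$ occurs.

Both events are decreasing in the increments of $B$. Kolmogorov's inequality gives $P(E_2^c)\le4m/(\eta w)^2\le4/b^2$. Applying Harris's inequality on dyadic grids and passing to the limit,
$$P(A_1)\ge H((1-6\eta)a)(1-4/b^2)=(1+o(1))H(a).$$

*Step 3: distant dates.* By (M) and the quantile transform, $(R_{k-1},\dots,R_1)$ is conditionally an increasing function of independent uniform variables. Hence $P(A_1\cap A_2)\ge P(A_1)P(A_2)$, and it remains to show that $P(A_2)\to1$.

Write $U_i=e^{-\tau_{ik}/2}U_k+U_i^\circ$. The process $(U_i^\circ)_{i<k}$ is independent of $U_k$. It has the law of $e^{-\tau_{ik}/2}\mathbf W(s_i)$, where $\mathbf W$ is a $q$-dimensional Brownian motion and $s_i=e^{\tau_{ik}}-1$. For $i<k-m$, we have $s_i\ge(k-i)/v>1/b$. For small $u$, (A.5) gives $\tilde b_i\ge be^{-\tau_{ik}/4}$. Thus $R_i>\tilde b_i$ requires
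$$\|U_i^\circ\|>\tilde b_i(1-e^{-\tau_{ik}/4}).$$

If $\tau_{ik}\le1$, this forces $\sup_{s\ge1/b}\|\mathbf W(s)\|/s>cb$. By time inversion, that event has probability $O(1/b)$.

If $\tau_{ik}>1$, it forces $\|U_i^\circ\|>\tilde b_i/5$. We may compute the probability of this under the unconditional law, where $\|U_i^\circ\|\le R_i+R_k$. Now
$$\sigma R_i\le i^{-1/2}\Big\|\sum_{t\le i}\varepsilon_t\Big\|+(T-i)^{-1/2}\Big\|\sum_{t>i}\varepsilon_t\Big\|.$$
Lemma A.2 with $J=T$ therefore gives $\max_i\|U_i^\circ\|/(1+\ell_i)^{1/3}=O_p(1)$. By (A.5), $\max_i\|U_i^\circ\|/\tilde b_i\to0$ in probability. This proves (A.6).

*Step 4: comparison.* By (A.3), $-\tilde b_k'=(1+o(1))/\{nf(\tilde b_k)H(a)^2\}$. With (A.6), this gives $\mathcal A_k[\tilde b]=1+o(1)$.

Fix $\theta>1$. There is $u_\theta>0$, independent of $T$, such that on $(0,u_\theta]$ the family $\tilde b(\theta u)$ has $\mathcal A_k>1$ and the family $\tilde b(u/\theta)$ has $\mathcal A_k<1$. For each fixed $T$, $n\bar F(\tilde b_k(u))/u\to1$, so the orderings near zero required by Lemma A.1 hold. Therefore
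$$\tilde b_k(\theta u)<b_k(u)<\tilde b_k(u/\theta),\qquad u\le u_\theta.$$
This proves (4). Equations (5) and (6) follow from (A.3) and (A.4). ∎

**Lemma A.3.** *For each $u<1$ there is $L$, independent of $T$, such that $b_k(u)^2\ge\ell_k/4$ whenever $\ell_k\ge L$.*

*Proof.* By symmetry, and taking $L$ large, assume $k\le T/8$. Put $j=\lceil\sqrt{kT}\rceil$, and let
$$A=\{R_k\ge b_k(u)\},\qquad A'=\{R_i<b_i(u)\text{ for all }i\ge j\}.$$
Lemma 1 gives $P_0(A')\ge1-u$ and $P_0(A\cap A')\le P_0(\hat k<j)\le4\sqrt{k/T}$.

Gebelein's inequality bounds the correlation of any functions of $U_k$ and $U_j$ by $e^{-\tau_{jk}/2}\le(k/T)^{1/4}$. By the Markov property, this also bounds $|P_0(A\cap A')-P_0(A)P_0(A')|$. Hence
$$(1-u)\bar F(b_k(u))\le5(k/T)^{1/4}\le6e^{-\ell_k/4}.$$
The claim follows because $\log\bar F(r)\sim-r^2/2$. ∎

## Appendix B

In model (1), put $\mathsf e=\sqrt{v_{k_0}}\|\delta\|/\sigma$. The mean of $S_k$ is $\operatorname{Cov}(S_k,S_{k_0})\delta/\sigma$. Hence $(S_k)$ has likelihood ratio $\exp(\delta'S_{k_0}/\sigma-\mathsf e^2/2)$ with respect to $P_0$. By the Cauchy–Schwarz inequality, every event $A$ determined by $(S_k)$ satisfies
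$$P(A)\le e^{\mathsf e^2/2}P_0(A)^{1/2}.\tag{B.1}$$

**Proof of Theorem 1.** Averaging over rotations shows that $(R_k)$ has likelihood ratio $\mathcal L(R_{k_0})$, where $\mathcal L(r)=e^{-\mathsf e^2/2}\Lambda(\mathsf er)$ is strictly increasing. Let $E_u$ denote expectation under $P_0$ conditioned on $\{R_i\le b_i(u)\text{ for all }i\}$. For $0<r\le b_k(u)$, use the density (A.1) to define
$$\phi_{k,u}(r)=E_u[\mathcal L(R_{k_0})\mid R_k=r].$$
The event $(\hat k,\hat u)=(k,u)$ says that $R$ lies in this box and touches it at coordinate $k$. By Lemma 1,
$$P(\hat k=k)=\frac1n\int_0^1\phi_{k,u}(b_k(u))\,du.$$

For $k\ge k_0$, the Markov property gives
$$\phi_{k+1,u}(r)=E_u[\phi_{k,u}(R_k)\mid R_{k+1}=r].$$
Starting from $\phi_{k_0,u}=\mathcal L$, property (M) shows that each $\phi_{k,u}$ is strictly increasing. In the last display, $R_k<b_k(u)$ almost surely. Therefore
$$\phi_{k+1,u}(b_{k+1}(u))<\phi_{k,u}(b_k(u)).$$
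Integration gives $P(\hat k=k+1)<P(\hat k=k)$. The same argument, run to the left of $k_0$, completes the proof. ∎

**Proof of Proposition 1.** Take $\rho_0\le1/4$. Under $P_0$, the objective at $\rho=k/T$ can be written as $(1-\rho)^{2\gamma}s^{\gamma-1/2}|B_s|$, with $s=\rho/(1-\rho)$. By scaling, its maximum over $k\le2k_0$ is stochastically smaller than $(4\rho_0)^\gamma\sup_{s\le1}s^{\gamma-1/2}|B_s|$. This supremum has all moments, so the maximum exceeds $\rho_0^{\gamma/2}$ with probability $O(\rho_0^4)$.

Fix an integer $J\ge8/\gamma$. At the dates $[iT/(J+1)]$, $i=1,\dots,J$, the objective has a joint density that is bounded uniformly in large $T$. All $J$ values are thus at most $\rho_0^{\gamma/2}$ with probability $O(\rho_0^4)$. It follows that $P_0(\hat k_\gamma\le2k_0)=O(\rho_0^4)$, and (B.1) gives $P(\hat k_\gamma\le2k_0)=O(\rho_0^2)$.

A mass function that is nonincreasing from $k_0$ onward assigns at least $(k_0+1)/T\ge\rho_0$ to $\{1,\dots,2k_0\}$. This is a contradiction for small $\rho_0$. ∎

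**Proof of Theorem 2.** Assume (8), and work on the event in Assumption 1, whose probability is arbitrarily close to one. Write $\delta=\delta_T$, $v=v_{k_0}$ and $g=MZ_0\delta$. Subtracting either $0$ or $X\Gamma\delta$ from $Z_0\delta$ shows that $\mathcal E_T^2\le Cv\|\delta\|^2$. Thus (8) implies $v\|\delta\|^2\to\infty$ and $v\to\infty$.

*Step 1: the signal.* Let $\bar\Pi_k$ be the projection that fits separate regressions on $x_t$ before and after $k$. Its range contains the columns of $(X,Z_k)$. We treat $k<k_0$. The other case follows by reversing time and replacing $Z_0\delta$ with $Z_0\delta-X\Gamma\delta$.

The vector $g-\Pi_kg$ is the residual of $Z_0\delta$ on $(X,Z_k)$, and its fitted coefficient is constant on $(k,T]$. For $|k-k_0|\ge j_0$, therefore,
$$\|g-\Pi_kg\|^2\ge\min_\theta\Big\{\sum_{k<t\le k_0}(x_t'\theta)^2+\sum_{t>k_0}(x_t'(\theta-\Gamma\delta))^2\Big\}\ge c\|\delta\|^2\min(|k-k_0|,v).\tag{B.2}$$
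The same argument with $k=0$ gives $\mathcal E_T^2\ge cv\|\delta\|^2$ whenever $v\ge j_0$.

Next, $\bar\Pi_kZ_0\delta$ has entries $x_t'\theta_k\mathbf 1\{t>k\}$, where $\|\theta_k\|\le C\|\delta\|(T-k_0)/(T-k)$. Applying $\Pi_k$ to this vector gives $\Pi_kg$, whether or not we first subtract $X\theta_k$. Hence
$$\|\Pi_kg\|^2\le C\min(k,T-k)\|\theta_k\|^2\le Cv\|\delta\|^2e^{-\tau_{kk_0}}.$$
Combining these bounds,
$$\|\Pi_kg\|\le\mathcal E_T\min\{1-c,\ Ce^{-\tau_{kk_0}/2}\}\qquad\text{if }|k-k_0|>v/2.\tag{B.3}$$

*Step 2: the noise.* Put $N_k=\|\bar\Pi_k\varepsilon\|\ge\|\Pi_k\varepsilon\|$. Each of the two blocks $I$ contributes at most $C\|\sum_Ix_t\varepsilon_t\|^2/|I|$ to $N_k^2$ if $|I|\ge j_0$. Otherwise it contributes at most $\sum_I\varepsilon_t^2=O_p(1)$. Apply Lemma A.2 from the two ends of the sample, first with $J=T$, and then with $J=k_0$ and $J=T-k_0$. For some $\kappa<1/2$,
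$$\max_k\frac{N_k}{(1+\ell_k)^\kappa}=O_p(1),\qquad\max_{|k-k_0|\le v/2}N_k=O_p(1).\tag{B.4}$$
In particular, $R_{k_0}=\mathcal E_T/\hat\sigma+O_p(1)$.

By (5), $b_{k_0}(u)\le\sqrt{2\ell_{k_0}}+C_u$ for each small fixed $u$. Condition (8) therefore gives $u_T:=u_{k_0}(R_{k_0})\overset p\to0$. With probability tending to one,
$$R_{k_0}=b_{k_0}(u_T),\qquad R_{\hat k}\ge b_{\hat k}(u_T).$$
Put $D_k=\|\delta\|^2|k-k_0|$. It suffices to show that $R_k<b_k(u_T)$ for all $k$ with $D_k\ge D$, with probability close to one when $D$ and $T$ are large.

*Step 3: dates with $|k-k_0|>v/2$.* By (5) and (6), uniformly in $k$,
$$\mathcal E_T/\hat\sigma\le b_k(u_T)\exp\{o_p(1)(1+\tau_{kk_0})\}.$$
With (B.3), this gives $\|\Pi_kg\|/\hat\sigma\le(1-c+o_p(1))b_k(u_T)$. Moreover, (5) gives $b_k(u_T)^2\ge\ell_k+\log(1/u_T)$ with probability tending to one. Hence $\max_kN_k/b_k(u_T)=o_p(1)$ by (B.4). Since $\hat\sigma R_k\le\|\Pi_kg\|+N_k$, all these dates are excluded with probability tending to one.

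*Step 4: dates with $|k-k_0|\le v/2$.* Let $g_k=(Z_0-Z_k)\delta$, so that $\|g_k\|^2\le CD_k$ and $g-\Pi_kg=(M-\Pi_k)g_k$. The matrix $I-M+\Pi_k$ projects onto a subspace of the range of $\bar\Pi_k$. Hence, uniformly over these dates,
$$|\varepsilon'(g-\Pi_kg)|\le|\varepsilon'g_k|+N_k\|g_k\|\le O_p(1)\sqrt{D_k}\,(1+|\log D_k|)^\kappa.$$
The last step uses (B.4) and Lemma A.2, started at $k_0$ in each direction with $J=\|\delta\|^{-2}$. Now
$$V_T(k)^2-V_T(k_0)^2=-\|g-\Pi_kg\|^2-2\varepsilon'(g-\Pi_kg)+\|\Pi_k\varepsilon\|^2-\|\Pi_{k_0}\varepsilon\|^2.$$
Since $\delta$ is bounded, $D_k\ge D$ implies $|k-k_0|\ge j_0$ for large $D$. By (B.2), the right side is then at most $-cD_k+O_p(1)D_k^{3/4}$.

On the other hand, $|\ell_k-\ell_{k_0}|\le2\log2$ for these dates. By (6), $b_k(u_T)^2\ge R_{k_0}^2-5$ with probability tending to one. Taking $D$ large proves (a).

For (b), every subsequence has a further subsequence on which $T\|\delta_T\|^2$ is either bounded or divergent. In the first case, the claim follows from $|\hat k-k_0|\le T$. In the second, (8) holds because $\mathcal E_T^2\ge cv\|\delta_T\|^2$ and $\ell_{k_0}$ is bounded. ∎

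**Proof of Theorem 3.** Letting $\delta\to0$ shows that, under any constant mean, every date is a mode of $\tilde k$. So $\tilde k$ is then uniform.

Given $\epsilon>0$, choose $D$ such that $A=\{|\tilde k-k_0|\le D\delta_T^{-2}\}$ has probability at least $1-\epsilon$ for large $T$. Under a constant mean, its probability is at most $C/(T\delta_T^2)$, because $\delta_T$ is bounded. The closest constant mean vector is at distance $\mathcal E_T$ from the true one. The Neyman–Pearson lemma gives
$$1-\epsilon\le\Phi\Big(\mathcal E_T/\sigma+\Phi^{-1}\big(C/(T\delta_T^2)\big)\Big)=\Phi\Big(\mathcal E_T/\sigma-\sqrt{2\log(T\delta_T^2)}+o(1)\Big).$$
As $\epsilon$ is arbitrary, $\mathcal E_T/\sigma-\sqrt{2\log(T\delta_T^2)}\to\infty$. In particular $\mathcal E_T\to\infty$, so eventually $\log(T\delta_T^2)=\ell_{k_0}+\log\mathcal E_T^2\ge\ell_{k_0}$. This gives (8). ∎

**Proof of Theorem 4.** The functions $u_k$ change with $T$, so the continuous mapping theorem does not apply. We use their monotonicity and a small perturbation of the Gaussian model instead.

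Let $\mathbb B$ be a standard $q$-dimensional Brownian bridge, and set
$$\mathbb S(\rho)=\mathbb B(\rho)+\{\min(\rho,k_0/T)-\rho k_0/T\}\Sigma_z^{1/2}d/\sigma,\qquad R_k^*=\frac{\|\mathbb S(k/T)\|}{\sqrt{v_k/T}}.$$
Rule (3) applied to $R^*$ yields $\hat k^*$ and a minimum value $\hat u^*$.

By Assumptions 2 and 3, uniformly in $\rho=k/T$,
$$T^{-1}Z_k'MZ_k=\rho(1-\rho)\Sigma_z+o_p(1),\qquad T^{-1}Z_k'MZ_0=\{\min(\rho,\rho_0)-\rho\rho_0\}\Sigma_z+o_p(1),$$
$$Z_k'M\varepsilon=\sum_{t>k}z_t\varepsilon_t-(1-\rho)\sum_{t\le T}z_t\varepsilon_t+o_p(\sqrt T).$$
For any fixed $\alpha>0$, let $\mathcal K=[\alpha T,(1-\alpha)T]$. By Skorokhod's representation, we can couple $R$ and $\mathbb B$ so that $\max_{k\in\mathcal K}|R_k-R_k^*|=o_p(1)$.

Fix $x\in(0,1)$ and a small $\epsilon>0$. By Lemma 1 and (B.1), choose $\bar u<1$ with $P(\hat u^*>\bar u)<\epsilon$. Put $r_1=\bar F^{-1}(\bar u)>0$. By Lemma 1, $u_k(r)\le\bar u$ implies $r\ge r_1$.

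The first bound in (B.4) does not use (8), and here $\mathcal E_T=O_p(1)$. Thus $\max_kR_k/(1+\ell_k)^\kappa=O_p(1)$. By Lemma A.3, Lemma 1 and (B.1), choose $\alpha$ so that, for large $T$,
$$P(u_k(R_k)\le\bar u\text{ for some }k\notin\mathcal K)<\epsilon,\qquad P(\hat k^*\notin\mathcal K)<\epsilon.\tag{B.5}$$

Let $\chi:[0,1]\to[-1,1]$ be continuous, equal to $1$ on $[0,x]$ and to $-1$ on $[x+\epsilon,1]$. Let $I_J$ denote linear interpolation at the points $i/J$. Put $\mathbb S^\circ=\mathbb S+\zeta I_J(\chi\mathbb S)$, and define $R^\circ,\hat k^\circ,\hat u^\circ$ from it. Choose $J$ so large that, for all $\zeta\in(0,1/2)$ and all $T$, with probability at least $1-\epsilon$,
$$\max_{k\in\mathcal K}|R_k^\circ-(1+\zeta\chi(k/T))R_k^*|\le\zeta r_1/4.$$

The perturbation rescales the nondegenerate Gaussian vector $(\mathbb S(i/J))_{0<i<J}$ and leaves the independent residual $\mathbb S-I_J\mathbb S$ unchanged. We can therefore fix $\zeta$ so small that the laws of $\mathbb S^\circ$ and $\mathbb S$ are within $\epsilon$ in total variation, for all $T$. For large $T$, we also have $\max_{k\in\mathcal K}|R_k-R_k^*|\le\zeta r_1/4$ with probability at least $1-\epsilon$. When both approximations hold, for $k\in\mathcal K$:

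- if $k\le xT$ and $R_k\ge r_1$, then $R_k^\circ\ge R_k$;
- if $k>(x+\epsilon)T$ and $R_k^\circ\ge r_1$, then $R_k\ge R_k^\circ$.

Suppose in addition that $\hat k^\circ\in\mathcal K$, $\hat k^\circ>(x+\epsilon)T$ and $\hat u^\circ\le\bar u$, and that the first event in (B.5) fails. The second implication gives $\hat u\le\hat u^\circ\le\bar u$. Hence $\hat k\in\mathcal K$ and $R_{\hat k}\ge r_1$. If $\hat k\le xT$, the first implication would give $u_{\hat k}(R^\circ_{\hat k})\le\hat u\le\hat u^\circ$. This contradicts the almost sure uniqueness of the minimizer for $R^\circ$. Adding the exceptional probabilities,
$$P(\hat k>xT)\ge P(\hat k^*>(x+\epsilon)T)-6\epsilon.$$
The mirror argument gives $P(\hat k\le xT)\ge P(\hat k^*\le(x-\epsilon)T)-6\epsilon$.

By (B.1), an interval of length $\epsilon T$ contains $\hat k^*$ with probability at most $C\sqrt{\epsilon+1/T}$. The difference between the two distribution functions thus tends to zero at each $x$, and uniformly by monotonicity. The same bound makes every limiting distribution function continuous. By Theorem 1, or Lemma 1 if $d=0$, it is convex on $[0,\rho_0]$ and concave on $[\rho_0,1]$. ∎

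**Proof of Theorem 5.** The proof of Theorem 2 gives $\hat u\le u_T\overset p\to0$. When $\hat u<1$, we have $R_{\hat k}=b_{\hat k}(\hat u)$ and $R_k\le b_k(\hat u)$ for every $k$. By (6),
$$R_k^2-R_{\hat k}^2\le3|\ell_k-\ell_{\hat k}|+o_p(1).$$
For $|k-k_0|\le C\|\delta_T\|^{-2}$, the right side is uniformly $o_p(1)$. This follows from Theorem 2 and $\|\delta_T\|^{-2}=o(v_{k_0})$, and proves the first claim.

That claim remains true when $C\to\infty$ sufficiently slowly. A tight sequence of near-maximizers converges in law to the unique maximizer of a continuous limit process (van der Vaart and Wellner 1996, Theorem 3.2.2). This gives the second claim. ∎
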